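# ON THE INNER-PRODUCT AND STORAGE COMPLEXITY OF GMRES, WITH APPLICATION TO BLOCK PRECONDITIONERS FOR PDE-CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Huang estimated the convergence of GMRES with Bai's block preconditioners for distributed control problems. We determine what the $n$-th GMRES iterate costs. We work in exact complex arithmetic, do not count scalar work, and admit every algorithm that handles vectors through linear combinations, matrix-vector products and inner products. Consider a class of nonsingular matrices $B$ that is closed under orthogonal direct sums and has no common annihilating polynomial of degree at most $2n$. We prove that the least number of real numbers to be read from inner products is exactly the dimension $d_n$ of the span of the functions $B\mapsto(B^\star)^iB^j$, where $0\le i,j\le n$ and $(i,j)\ne(0,0)$. With $s\ge3$ stored vectors and no use of the adjoint $B^\star$, the least number of matrix-vector products is $\Theta(n+d_n/s)$. Thus bounded storage and linear work are possible for all $n$ if and only if the $(B^\star)^iB^j$ are linearly dependent on the class. For the class of all nonsingular matrices, the quadratic lower bounds persist for deterministic transpose-free algorithms that only come within a fixed factor of the GMRES residual. For Bai's preconditioners, five vectors and $3n$ products suffice in the mass-weighted inner product, whereas the Euclidean iterate needs at least $n^2/(2s)$ products in the worst case over symmetric positive definite mass and stiffness matrices.

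*Mathematics subject classification:* 65F08, 65F10, 65Y20.

*Key words:* GMRES method, Faber–Manteuffel theorem, Time-space tradeoff, Inner products, PDE-constrained optimization, Preconditioner.

## 1. Introduction

Block preconditioners combined with the GMRES method [19] are a common way of solving the optimality systems of PDE-constrained optimization. A model case is the distributed control problem

$$\min_{u,f}\ \tfrac12\|u-u_*\|_2^2+\beta\|f\|_2^2\quad\text{subject to}\quad-\nabla^2u=f\ \text{ in }\Omega,$$

with $\beta>0$ and suitable boundary conditions. Its Galerkin discretization leads to a linear system with coefficient matrix

$$A=\begin{pmatrix}2\beta M&0&-M\\0&M&K\\-M&K&0\end{pmatrix},\tag{1.1}$$

where the mass matrix $M$ and the stiffness matrix $K$ are symmetric positive definite. Bai [2] introduced the preconditioners

$$P_{BCD}=\begin{pmatrix}0&0&-M\\0&M&0\\-M&0&0\end{pmatrix},\qquad P_{BCT}=\begin{pmatrix}0&0&-M\\0&M&K\\-M&K&0\end{pmatrix}.\tag{1.2}$$

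Zhang and Huang [20] estimated the resulting Euclidean GMRES residuals, with $W=\operatorname{diag}(M,M,M)$ as an auxiliary matrix.

Such estimates concern the number of steps. They leave open the cost of these steps, since the usual implementation stores about $n$ vectors and forms about $n^2/2$ inner products in $n$ steps. Let $B$ be a nonsingular matrix on a complex inner product space, with adjoint $B^\star$. For a right-hand side $g$, the GMRES iterate $x_n$ minimizes $\|g-Bx\|$ over $\operatorname{span}\{g,Bg,\dots,B^{n-1}g\}$. The classical answer to Golub's question of when such optimal iterates are cheap is the following.

**Theorem 1.1.** (Faber and Manteuffel [9]; see also [13]) *Let the minimal polynomial of $B$ have degree greater than $k+2$. The Arnoldi recurrence has at most $k+2$ terms for every starting vector if and only if $B^\star$ is a polynomial in $B$ of degree at most $k$.*

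This theorem concerns one form of recurrence. Other forms work for shifted unitary matrices [11], and when $B^\star$ is a low-rank perturbation of a rational function of $B$ [3, 4]. None of these results gives a lower bound for an arbitrary algorithm, which need not construct an orthogonal basis or any intermediate iterate.

The matrix $B=P_{BCD}^{-1}A$ suggests what the general answer should be. Its eigenvalues lie on three rays, so it is neither shifted self-adjoint nor shifted unitary. However, $(B-I)^3$ is self-adjoint in the inner product defined by $W$. This is a linear relation among the matrices $(B^\star)^iB^j$. We show that such relations are the only source of savings in the following model.

**Definition 1.1.** An *algorithm with $s$ registers* stores $s$ vectors, initially $g,0,\dots,0$. It performs a bounded number of operations of two kinds.

1. It overwrites one register by $u$, $u+Bv$ or $u+B^\star v$, where $u,v$ are linear combinations of the registers. Each of the last two counts as one *product*.
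2. It obtains the real or the imaginary part of the inner product of two registers. This counts as one *reading*.

It finally returns one register. Each decision and each coefficient is an arbitrary Borel function of the earlier readings and, for a randomized algorithm, of a random seed. All counts are worst-case counts. The algorithm is *transpose-free* if it never uses $B^\star$.

An algorithm *computes $x_n$ on a class $\mathcal C$* if, for every $B\in\mathcal C$ and every $g$, it returns $x_n$ with positive probability. It may depend on $\mathcal C$ and $n$. The algorithms in our upper bounds are all deterministic.

We call a nonempty class of nonsingular matrices, each with its inner product, *additive* if it is closed under orthogonal direct sums up to unitary equivalence. Examples are the Hermitian matrices, the normal matrices with spectrum in a given set, and all matrices. For a polynomial $F(z,w)=\sum c_{ij}w^iz^j$, we use the hereditary calculus of Agler [1] and write

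$$F[B]=\sum c_{ij}(B^\star)^iB^j.$$

We call $F$ an *identity* of $\mathcal C$ if $F[B]=0$ for all $B\in\mathcal C$. Regarding $(B^\star)^iB^j$ as a function on $\mathcal C$, we put

$$d_n=\dim_{\mathbb C}\operatorname{span}\{(B^\star)^iB^j:\ 0\le i,j\le n,\ (i,j)\ne(0,0)\}.\tag{1.3}$$

Our results, all within Definition 1.1, are as follows.

- For an additive class with no common annihilating polynomial of degree at most $2n$, the least number of readings is exactly $d_n$ (Theorem 2.1). For $s\ge3$, transpose-free algorithms need $\Theta(n+d_n/s)$ products (Theorem 2.2).
- An additive class admits bounded storage and $O(n)$ products if and only if it has a nonzero identity (Corollary 2.1). For a single Hilbert space operator and transpose-free algorithms with fixed auxiliary vectors, the condition is that $F[B]$ have finite rank for some $F\ne0$ (Theorem 2.3).
- On all nonsingular matrices of large order, a deterministic transpose-free algorithm needs $n^2+2n$ readings even to come within a fixed factor of the GMRES residual (Theorem 2.4).

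The closest earlier lower bound known to us is due to Rabin [17]. He showed that about $n^2/2$ scalar products with the rows of a general $n\times n$ system are needed to solve it. Here we must allow arbitrary adaptive linear measurements, and the matrix is confined to a prescribed linear space. The lower bounds of information-based complexity [8, 15] count products and treat inner products and storage as free. Our upper bounds combine two known ideas: recomputation of the Krylov basis, as in two-pass Lanczos methods [5], and displacement structure of Gram matrices [12]. Algebraic spectral curves of normal matrices were exploited, for different subspaces, in [10]. The main new ingredient is Lemma 2.1.

**Remark 1.1.** Arithmetic is exact, and scalar work and scalar storage are not counted. Our algorithms use power bases, and we make no claim about their numerical stability. Access to the entries of a vector, as in randomized sketching [14], is outside the model.

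Section 2 contains the complexity analysis. Section 3 evaluates $d_n$ for block preconditioners of (1.1), and Section 4 gives a conclusion.

## 2. The Complexity Analysis for the GMRES Method

Let $\mathbb P_n$ be the space of complex polynomials of degree at most $n$, identified with their coefficient vectors, and let $\mathbb P_n^0=\{q\in\mathbb P_n:q(0)=0\}$. The Gram matrix of $(B,g)$ has the entries

$$G_{ij}=\langle B^jg,B^ig\rangle,\qquad0\le i,j\le n.$$

The GMRES residual is $p(B)g$, where $p\in\mathbb P_n$ is any solution of

$$p(0)=1,\qquad q^HGp=0\quad\text{for all }q\in\mathbb P_n^0.\tag{2.1}$$

These equations involve all entries of $G$ except $G_{00}$. Once $p$ is known, Horner's rule gives $x_n$ with $n-1$ products and two registers.

### 2.1. Lower Bounds for Adaptive Linear Measurements

Let $\mathcal L$ be a finite-dimensional real vector space, and let $G(\ell)$ be a Hermitian matrix of order $n+1$ depending linearly on $\ell\in\mathcal L$. For $x,q\in\mathbb P_n$, define a complex-valued functional on $\mathcal L$ by

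$$[x,q](\ell)=q^HG(\ell)x.$$

Its complex conjugate is $[q,x]$. Let $\mathcal E$ be the complex span of the $[z^j,z^i]$ with $0\le i,j\le n$ and $(i,j)\ne(0,0)$. Where $G(\ell)$ is positive definite on $\mathbb P_n^0$, (2.1) has a unique solution $p_\ell$, which is real analytic in $\ell$. We treat two cases together.

*Case (a).* The set $\mathcal S\subset\mathcal L$ is nonempty, open and convex, and $G$ is positive definite on it. Moreover, $[x,q]\ne0$ for all nonzero $x,q\in\mathbb P_n$. We put $Z=\mathbb P_n^0$ and $\mathcal N_\ell=\{0\}$.

*Case (b).* The space $\mathcal L$ consists of all Hermitian matrices of order $n+1$, and $G(\ell)=\ell$. The set $\mathcal S$ consists of the singular positive semidefinite matrices that are positive definite on $\mathbb P_n^0$. It is the smooth hypersurface $p_\ell^H\ell p_\ell=0$, whose tangent space at $\ell$ is the kernel of $[p_\ell,p_\ell]$. We put $Z=\mathbb P_n$ and $\mathcal N_\ell=\mathbb C[p_\ell,p_\ell]$.

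For a complex space $Q$ of functionals, let

$$e(Q,\ell)=\dim\{q\in Z:[p_\ell,q]\in Q\}.$$

This is the nullity of a matrix that is real analytic in $\ell$. In particular, it is upper semicontinuous.

Given real linear functionals $\phi_1,\dots,\phi_\nu$ and a point $\ell\in\mathcal S$, put

$$Q_k=\operatorname{span}_{\mathbb C}\{\phi_1,\dots,\phi_k\},\qquad\mathcal S_k=\{\ell'\in\mathcal S:\phi_i(\ell')=\phi_i(\ell)\text{ for }i\le k\}.$$

We call $\ell$ *regular* for these functionals if the following two conditions hold.

- **(R1)** For $0\le k\le\nu$, the set $\mathcal S_k$ is a smooth manifold near $\ell$, and the annihilator of its tangent space at $\ell$ is $Q_k+\mathcal N_\ell$.
- **(R2)** For $1\le k\le\nu$, the function $e(Q_k,\cdot)$ is constant on $\mathcal S_{k-1}$ near $\ell$.

Condition (R1) is automatic in case (a). The index $k-1$ in (R2) reflects that an algorithm must choose its $k$-th measurement before seeing the answer.

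**Lemma 2.1.** *In either case, if $\ell$ is regular and $\ell'\mapsto p_{\ell'}$ is constant on $\mathcal S_\nu$ near $\ell$, then $\nu\ge\dim\mathcal E$.*

*Proof.* Write $p=p_\ell$ and $\widehat Q=Q_\nu+\mathcal N_\ell$. The space $\widehat Q$ is closed under conjugation. Give $\mathbb P_n^0$ the inner product $(x,q)=q^HG(\ell)x$, and define

$$V_k=\{q\in\mathbb P_n^0:[p,q]\in Q_k+\mathcal N_\ell\}.$$

These spaces increase with $k$, by at most one dimension at a time. We have $V_0=\{0\}$. In case (a) this holds by assumption. In case (b), $[p,q]\in\mathbb C[p,p]$ forces $q\in\mathbb Cp$, and then $q(0)=0$ forces $q=0$.

Let $\dot p(X)\in\mathbb P_n^0$ be the derivative of $p_\ell$ in the direction $X$. Differentiating (2.1) gives

$$(\dot p(X),q)=-[p,q](X),\qquad q\in\mathbb P_n^0.$$

By (R1), $q$ is therefore orthogonal to $\dot p(X)$ for all $X$ tangent to $\mathcal S_k$ if and only if $q\in V_k$. Hence

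$$\operatorname{span}_{\mathbb C}\{\dot p(X):X\text{ tangent to }\mathcal S_k\text{ at }\ell\}=V_k^\perp.\tag{2.2}$$

For $k=\nu$ the left side is zero, so $V_\nu=\mathbb P_n^0$. In both cases it follows that

$$[p,q]\in\widehat Q\quad\text{and}\quad[q,p]\in\widehat Q\qquad\text{for all }q\in Z.\tag{2.3}$$

Now let $k\ge1$ and $q\in V_k$. There is $\tilde q=q+\gamma p\in Z$ with $[p,\tilde q]\in Q_k$, where $\gamma=0$ in case (a). By (R2), the spaces $\{q'\in Z:[p_{\ell'},q']\in Q_k\}$ are the kernels of a smooth family of maps of constant rank on $\mathcal S_{k-1}$ near $\ell$. So $\tilde q$ extends there to a smooth function $q_{\ell'}\in Z$ satisfying

$$[p_{\ell'},q_{\ell'}]\in Q_k.$$

The space $Q_k$ does not depend on $\ell'$. Differentiation in a direction $X$ tangent to $\mathcal S_{k-1}$ gives

$$[\dot p(X),q]+\bar\gamma\,[\dot p(X),p]+[p,\dot q(X)]\in Q_k.$$

The last two terms lie in $\widehat Q$ by (2.3). Together with (2.2), this shows

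$$[x,q]\in\widehat Q\qquad\text{for all }x\in V_{k-1}^\perp,\ q\in V_k.\tag{2.4}$$

The distinct spaces $V_k$ form a complete flag in $\mathbb P_n^0$. Choose an orthonormal basis $q_1,\dots,q_n$ adapted to it. For each $j$, apply (2.4) to the first $k$ with $\dim V_k=j$. This gives $[q_i,q_j]\in\widehat Q$ for $i\ge j$, and conjugation gives the remaining pairs. Since $\mathbb P_n=\mathbb Cp\oplus\mathbb P_n^0$, we conclude from (2.3) that $\mathcal E\subset\widehat Q$.

In case (a) this yields $\dim\mathcal E\le\nu$. In case (b), $[p,p]\notin\mathcal E$, because $[p,p]$ involves the entry $G_{00}$. Thus $\dim\mathcal E+1\le\dim\widehat Q\le\nu+1$. □

A *strategy with $\nu$ measurements* chooses $\phi_1,\dots,\phi_\nu$ in turn, each as a function of the values of the earlier ones at an unknown point $\ell$. It then guesses $p_\ell$. Affine measurements give the same information as linear ones.

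**Lemma 2.2.** *In case (a), a randomized Borel strategy with $\nu<\dim\mathcal E$ measurements has success probability zero for almost every $\ell\in\mathcal S$.*

*Proof.* By Fubini's theorem we may fix the seed. Draw $\ell$ from a nondegenerate Gaussian distribution on $\mathcal L$. By induction on $k$, its conditional distribution given the first $k$ answers is a nondegenerate Gaussian on the affine space defined by those answers.

Condition on the first $k-1$ answers. Then $Q_k$ is fixed, and $\mathcal S_{k-1}$ is an open convex subset of this affine space. If it is nonempty, analyticity shows that $e(Q_k,\cdot)$ takes its minimum on an open subset of full measure. Hence, on the event $\ell\in\mathcal S$, the point $\ell$ is almost surely regular for the functionals chosen during its own run.

By Lemma 2.1, on this event the map $\ell'\mapsto p_{\ell'}$ is almost surely nonconstant on $\mathcal S_\nu$. Being analytic, it then equals the guess only on a null subset of $\mathcal S_\nu$. Conditioning on all answers shows that the probability of success with $\ell\in\mathcal S$ is zero. □

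In case (b) we need a statement about approximate answers.

**Lemma 2.3.** *In case (b), let $\nu<n^2+2n$. There is no sequence of deterministic strategies with $\nu$ measurements whose guesses converge to $p_\ell$ locally uniformly on $\mathcal S$.*

*Proof.* Suppose that $\Sigma_1,\Sigma_2,\dots$ is such a sequence. Fix an inner product on the dual of $\mathcal L$. We may assume that each strategy uses orthonormal functionals along every sequence of answers. Indeed, replace each functional by its normalized component orthogonal to the earlier ones, or by any new orthogonal unit functional if that component is zero. No information is lost.

We construct answers $y_k$, orthonormal functionals $\phi_k$, and nonempty relatively open sets

$$\mathcal U_k\subset\{\ell\in\mathcal S:\phi_i(\ell)=y_i\text{ for }i\le k\}.$$

Every point of $\mathcal U_k$ will be regular for $\phi_1,\dots,\phi_k$, and $(\phi_1,\dots,\phi_k)$ will be a submersion on $\mathcal S$ there. Start with $\mathcal U_0=\mathcal S$.

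Given $y_1,\dots,y_{k-1}$, pass to a subsequence along which the $k$-th functional chosen after these answers converges. Call the limit $\phi_k$. Let $\mathcal U$ be the nonempty open subset of $\mathcal U_{k-1}$ on which $e(Q_k,\cdot)$ is minimal.

The differential of $\phi_k|_{\mathcal U}$ is not identically zero. Otherwise, near a point $\ell\in\mathcal U$, the manifold $\mathcal U$ would lie in an affine space on which $\phi_1,\dots,\phi_k$ are constant. Both have dimension $(n+1)^2-k$, so they would coincide near $\ell$. The affine function $[p_\ell,p_\ell]$ is nonnegative there and vanishes at $\ell$, so it would vanish near $\ell$. This means $p_{\ell'}=p_\ell$ for nearby $\ell'\in\mathcal U$. Lemma 2.1 would then give $k-1\ge n^2+2n$, which is false.

Let $y_k$ be the value of $\phi_k$ at a point of $\mathcal U$ where this differential is nonzero. Let $\mathcal U_k$ consist of all such points with $\phi_k=y_k$. This completes the induction.

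By Lemma 2.1, there are $\ell,\ell'\in\mathcal U_\nu$ with $p_\ell\ne p_{\ell'}$. Along the final subsequence, the functionals chosen by $\Sigma_r$ after the answers $y_1,\dots,y_{\nu-1}$ converge to $\phi_1,\dots,\phi_\nu$. By the submersion property and the implicit function theorem, there are points $\ell_r\to\ell$ and $\ell_r'\to\ell'$ of $\mathcal S$ at which these functionals take exactly the values $y_1,\dots,y_\nu$. So $\Sigma_r$ makes the same guess at $\ell_r$ and $\ell_r'$. This contradicts locally uniform convergence. □

### 2.2. Inner Products and Storage for a Class of Matrices

**Theorem 2.1.** *Let $n\ge1$, and let $\mathcal C$ be an additive class. Assume that no nonzero polynomial of degree at most $2n$ annihilates every $B\in\mathcal C$. Then the least number of readings with which an algorithm computes $x_n$ on $\mathcal C$ is exactly $d_n$.*

*The lower bound holds for randomized algorithms with any number of registers and products, including products with $B^\star$. It already holds for one fixed matrix of $\mathcal C$. The bound is attained by a deterministic transpose-free algorithm with three registers.*

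*Proof.* Over $\mathbb C$, a matrix $X$ vanishes if $\langle Xg,g\rangle=0$ for all $g$. Therefore the linear relations among the functions $(B,g)\mapsto G_{ij}$ are exactly those given by identities of $\mathcal C$. Since $\overline{G_{ij}}=G_{ji}$, the real and imaginary parts of the $G_{ij}$ with $(i,j)\ne(0,0)$ span a real space of dimension $d_n$. Choose a basis among them and read its members, recomputing $B^ig$ and $B^jg$ from $g$ each time. Then solve (2.1). This proves the upper bound.

For the lower bound, choose pairs $(B_1,g_1),\dots,(B_L,g_L)$ whose Gram matrices $G^{(1)},\dots,G^{(L)}$ span the real span of all Gram matrices of the class. For $\ell\in\mathcal S=(0,\infty)^L\subset\mathcal L=\mathbb R^L$, put

$$B=B_1\oplus\dots\oplus B_L,\qquad g=\sqrt{\ell_1}\,g_1\oplus\dots\oplus\sqrt{\ell_L}\,g_L.\tag{2.5}$$

The Gram matrix of this pair is $G(\ell)=\sum_k\ell_kG^{(k)}$, and $\dim\mathcal E=d_n$.

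We check the assumptions of case (a). If $[x,q]=0$, then $q(C)^\star x(C)=0$ for every $C\in\mathcal C$. Hence

$$(xq)(C)^\star(xq)(C)=x(C)^\star\,q(C)^\star x(C)\,q(C)=0.$$

So $xq$ annihilates the class, and $x=0$ or $q=0$. Next, suppose $x^HG(\ell)x=0$ at a point of $\mathcal S$. Then $x^HG^{(k)}x=0$ for all $k$, so $[x,x]=0$ and $x=0$. Thus $G$ is positive definite on $\mathcal S$.

During a run on (2.5), every register has the form $\bigoplus_k\sqrt{\ell_k}\,v_k$, where the $v_k$ are determined by the seed and the earlier readings. Every reading is therefore a linear measurement of $\ell$. The output $\bigoplus_k\sqrt{\ell_k}\,v_k$ is correct only if

$$g_k-B_kv_k=p_\ell(B_k)g_k\qquad\text{for all }k.$$

As $G(\ell)$ is positive definite, these equations determine $p_\ell$ from the $v_k$. The algorithm thus yields a strategy that succeeds with positive probability at every $\ell\in\mathcal S$. By Lemma 2.2, it makes at least $d_n$ readings. □

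**Theorem 2.2.** *Under the assumptions of Theorem 2.1, let $s\ge3$. Let $\tau(n,s)$ be the least number of products with which a transpose-free algorithm with $s$ registers computes $x_n$ on $\mathcal C$. Then*

$$\max\Big\{n-1,\ \frac{d_n-1}{2s-1}\Big\}\le\tau(n,s)\le3n+\frac{4(d_n+1)}{s-2}.\tag{2.6}$$

*The lower bound $(d_n-1)/(2s-1)$ also holds when products with $B^\star$ are allowed.*

*Proof.* Consider an algorithm with $\tau$ products. Modify it to read $\|g\|^2$ at the start and, after each product, all inner products that involve the overwritten register. The latter take $2s-1$ readings. The inner products of all registers are then known at all times, so all other readings can be dropped. Theorem 2.1 gives

$$1+(2s-1)\tau\ge d_n.\tag{2.7}$$

For the family (2.5), formula (2.2) with $k=0$ shows that the coefficient of $z^n$ in $p_\ell$ is not constant. So it is nonzero for some $\ell$. For this $\ell$ we have $x_n\notin\operatorname{span}\{g,\dots,B^{n-2}g\}$, and a transpose-free algorithm needs $n-1$ products.

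We turn to the upper bound. The identities form an ideal $\mathcal I$ of $\mathbb C[z,w]$, since $(w^iz^jF)[B]=(B^\star)^iF[B]B^j$. Fix a monomial order that refines total degree. Let $\Lambda_k$ be the set of $(i,j)$ with $i+j\le k$ for which $w^iz^j$ is not the leading monomial of an element of $\mathcal I$. This set is closed under decreasing either coordinate. Its monomials form a basis of the polynomials of total degree at most $k$ modulo $\mathcal I$; see [7]. Hence the numbers $\langle B^jg,B^ig\rangle$ with $(i,j)\in\Lambda_{2n}$ determine $G$.

The map $(i,j)\mapsto(\lfloor i/2\rfloor,\lfloor j/2\rfloor)$ sends $\Lambda_{2n}$ into $\Lambda_n$ and is at most four-to-one. Therefore

$$|\Lambda_{2n}|\le4|\Lambda_n|\le4(d_n+1).$$

By Hermitian symmetry, it suffices to read the entries with $i\le j$ for which $(i,j)$ or $(j,i)$ lies in $\Lambda_{2n}$. In row $i$ these are the entries $i\le j<i+l_i$, for certain lengths satisfying

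$$2n+1\ge l_0\ge l_1\ge\cdots,\qquad\sum_il_i\le4(d_n+1).$$

Put $b=s-2$, and process the rows in groups of $b$, always keeping $g$. For the group that starts at row $i$, generate $B^ig,\dots,B^{i+l_i-1}g$. Keep the first $b$ of these vectors, and let the others pass through the remaining register. All required entries of the group can be read on the way. This takes $l_i-1$ products, and one more gives the first vector of the next group, if there is one. The total is at most

$$\sum_{k\ge0}l_{kb}\le l_0+\frac1b\sum_il_i.\tag{2.8}$$

Adding $n-1$ products for Horner's rule proves (2.6). □

A single relation gives a simpler algorithm. The next lemma applies equally to bounded invertible operators on a Hilbert space.

**Lemma 2.4.** *Let $F\ne0$ have degree at most $D$ in each variable, and suppose that $F[B]=\sum_{k=1}^R\langle\,\cdot\,,y_k\rangle y_k'$. For every $n$, a deterministic transpose-free algorithm computes $x_n$ with $D+2R+2$ registers, at most $3n$ products and at most $2(D+2R)(n+1)$ readings. Here $2R$ of the registers initially hold the $y_k$ and $y_k'$.*

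*Proof.* Choose $\alpha\in\mathbb C$ with $F(\alpha,\bar\alpha)\ne0$, and write $F=\sum_{a,b\le D}\gamma_{ab}(w-\bar\alpha)^a(z-\alpha)^b$. Then $\gamma_{00}\ne0$. The vectors $v_j=(B-\alpha I)^jg$ satisfy

$$\sum_{a,b\le D}\gamma_{ab}\langle v_{j+b},v_{i+a}\rangle=\sum_{k=1}^R\langle v_j,y_k\rangle\langle y_k',v_i\rangle.\tag{2.9}$$

In a first pass, generate $v_0,\dots,v_n$ and keep the last $D$ of them, or all of them if $n<D$. In a second pass, read the inner products of every $v_j$ with the kept vectors and with the $y_k,y_k'$. Equation (2.9) then gives the remaining $\langle v_j,v_i\rangle$, with $i,j\le n-D$, in order of decreasing $i+j$. A change of basis gives $G$, and a third pass forms $x_n$. □

**Corollary 2.1.** *Every additive class satisfies exactly one of the following.*

1. *It has a nonzero identity, of degree at most $D$ in each variable, say. Then $x_n$ can be computed for every $n$ with $D+2$ registers, $3n$ products and $O(n)$ readings.*
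2. *It has no nonzero identity. Then for every $n$ the least number of readings is $n^2+2n$, and for $s\ge3$*

$$\frac{n^2+2n-1}{2s-1}\le\tau(n,s)\le2n+\frac{(n+1)(n+2)}{2(s-2)}.\tag{2.10}$$

*Proof.* The first part is Lemma 2.4 with $R=0$. In the second case, no nonzero polynomial annihilates the class and $d_n=n^2+2n$, so Theorems 2.1 and 2.2 apply. For the upper bound in (2.10), use (2.8) with $l_i=n+1-i$ for $0\le i\le n$. □

In the second case, $\tau(n,s)\sim n^2/(2s)$ when $s\to\infty$ and $s/n\to0$. With a fixed number of registers, no additive class has a cost strictly between linear and quadratic.

**Remark 2.1.** Theorems 2.1 and 2.2 also hold for a class consisting of one nonsingular normal matrix with more than $2n$ distinct eigenvalues. In (2.5), take its decomposition into orthonormal eigenvectors.

### 2.3. A Single Operator

Low-rank perturbations, such as those in [3, 4], are not preserved by direct sums. They are covered by the following form of the dichotomy. In it, the registers other than the first may initially hold any fixed vectors, independent of $g$ and of the seed.

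**Theorem 2.3.** *Let $B$ be a bounded invertible operator on a complex Hilbert space, and consider transpose-free algorithms that compute $x_n$ for all $g$.*

1. *If $F[B]$ has finite rank for some $F\ne0$, then a number of registers independent of $n$, $3n$ products and $O(n)$ readings suffice.*
2. *Otherwise every such algorithm needs at least $n^2+2n$ readings. With $s$ registers it needs at least $(n^2+2n-1)/(2s-1)$ products.*

*Proof.* The first part is Lemma 2.4. For the second, let the algorithm make at most $\tau$ products, and put $L=\max\{\tau,n\}$. Let $\mathcal Y$ be the span of the vectors $B^jy$, where $j\le L$ and $y$ is one of the fixed initial vectors. Let $\mathcal H_0$ be the orthogonal complement of $\sum_{i\le L}(B^\star)^i\mathcal Y$. It has finite codimension.

For $g\in\mathcal H_0$, let $\Gamma(g)$ be the Gram matrix of $g,Bg,\dots,B^Lg$. We show that the image of $\Gamma$ contains an open set of Hermitian matrices. Let $F$ range over the real space of polynomials with a Hermitian coefficient matrix of order $L+1$. Let $X_F$ be the compression of the self-adjoint operator $F[B]$ to $\mathcal H_0$. Every real linear functional of $\Gamma(g)$ has the form $\langle X_Fg,g\rangle$. Thus the differential of $\Gamma$ at $g$ is onto if and only if $F\mapsto X_Fg$ is injective.

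We use a standard argument on locally linearly dependent operators; see [6]. Choose $g$ so that $\mathcal V=\{X_Fg\}$ has the largest real dimension, and let $X_{F_1}g,\dots,X_{F_r}g$ be a basis. Suppose that $X_Fg=0$ for some $F\ne0$. If $X_Fv\notin\mathcal V$ for some $v\in\mathcal H_0$, then for small $\varepsilon>0$ the $r+1$ vectors

$$X_{F_1}(g+\varepsilon v),\ \dots,\ X_{F_r}(g+\varepsilon v),\ \varepsilon^{-1}X_F(g+\varepsilon v)=X_Fv$$

are independent over $\mathbb R$, contrary to the choice of $g$. So the range of $X_F$ lies in $\mathcal V$. Then $F[B]$ has finite rank, which is excluded. Hence the differential is onto.

The image of $\Gamma$ therefore contains an open ball $\mathcal S$ of positive definite matrices. With $G(\ell)$ the leading block of $\ell$ of order $n+1$, we are in case (a), and $\dim\mathcal E=n^2+2n$.

Every register has the form $\pi(B)g+y$, where $\pi\in\mathbb P_L$ and $y\in\mathcal Y$ are determined by the seed and the earlier readings. Since $B^ig\perp\mathcal Y$ for $i\le L$, every reading is an affine function of $\ell=\Gamma(g)$. A correct output has $y=0$ and $1-z\pi=p_\ell$. Lemma 2.2 gives the bound on readings. The count leading to (2.7) gives the bound on products, because $\|g\|^2$ is the only unknown inner product at the start. □

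### 2.4. Nearly Optimal Iterates

For general matrices, giving up exact optimality does not remove the quadratic cost.

**Theorem 2.4.** *Let $n\ge1$, $C\ge1$ and $N\ge\max\{\tau+2,n+1\}$. Suppose that a deterministic transpose-free algorithm with at most $\tau$ products returns a vector $x$ with*

$$\|g-Bx\|_2\le C\,\|g-Bx_n\|_2$$

*for every nonsingular $B\in\mathbb C^{N\times N}$ and every $g$. Then it needs at least $n^2+2n$ readings. If it has $s$ registers, then $\tau\ge(n^2+2n-1)/(2s-1)$.*

The constant $C$ may depend on $n$, and $x$ need not lie in the $n$-th Krylov space.

*Proof.* Let $\mathcal S$ be as in case (b). For $\ell\in\mathcal S$ and $\varepsilon>0$, choose a basis $v_0,\dots,v_{N-1}$ of $\mathbb C^N$ with Gram matrix $(\ell+\varepsilon I)\oplus I$. Put $g=v_0$ and $Bv_j=v_{j+1}$, with indices taken modulo $N$. Then $B$ is nonsingular.

Each register is a combination of $v_0,\dots,v_\tau$, with coefficients determined by the earlier readings. So the readings are affine measurements of $\ell$. The final residual is $\hat p(B)g$, where $\hat p(0)=1$ and $\deg\hat p\le\tau+1\le N-1$. Let $\tilde p\in\mathbb P_n$ be obtained from $\hat p$ by deleting the terms of degree greater than $n$. Since $\ell p_\ell=0$, we have

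$$(\tilde p-p_\ell)^H\ell\,(\tilde p-p_\ell)=\tilde p^H\ell\,\tilde p\le\|\hat p(B)g\|_2^2\le C^2\|p_\ell(B)g\|_2^2=C^2\varepsilon\,p_\ell^Hp_\ell.$$

Here $\tilde p-p_\ell$ lies in $\mathbb P_n^0$, on which $\ell$ is positive definite. Thus $\tilde p\to p_\ell$ locally uniformly on $\mathcal S$ as $\varepsilon\to0$. Lemma 2.3 gives the bound on readings, and the count leading to (2.7) gives the bound on $\tau$. □

The condition numbers of the matrices in this proof are not bounded. Remark 3.1 below shows that Theorem 2.4 does not extend to every additive class without identities.

## 3. Results for the Block Preconditioners

Fix $\beta>0$, and let $(M,K)$ range over all pairs of real symmetric positive definite matrices of equal order. Put $T=M^{-1}K$. We consider preconditioners $P$ with blocks $M\pi_{ij}(T)$, where $(\pi_{ij}(t))$ is a fixed $3\times3$ matrix of real rational functions, finite and nonsingular for $t>0$. This includes (1.2) and the exact block diagonal preconditioners of [16, 18].

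The matrices $B=P^{-1}A$ form an additive class, both in the Euclidean inner product and in the inner product $\langle x,y\rangle_W=y^HWx$. As before, right-hand sides are arbitrary complex vectors.

**Theorem 3.1.** *For these classes the following statements hold.*

1. *In the $W$-inner product, every such preconditioner gives a class with a nonzero identity. So $x_n$ can be computed with $3n$ products and a number of registers independent of $n$, $M$ and $K$.*
2. *In the $W$-inner product and for $n\ge3$, the least number of readings is $4n-1$ for $P_{BCT}$ and $6n-4$ for $P_{BCD}$. With $3n$ products, four and five registers suffice, respectively.*
3. *In the Euclidean inner product, the least number of readings is $n^2+2n$ for both $P_{BCT}$ and $P_{BCD}$, and (2.10) holds.*

*Proof.* An $M$-orthonormal eigenbasis of $T$ splits $B$ into a $W$-orthogonal direct sum of $3\times3$ blocks $\mathcal B(t)$, one for each eigenvalue $t$ of $T$. Write $\mathcal B=\mathcal P/\delta$, where $\delta$ and the entries of $\mathcal P$ are real polynomials of degree at most $e$. For $i,j\le n$, the entries of $\delta^{2n}(\mathcal B^T)^i\mathcal B^j$ are polynomials of degree at most $2ne$. Hence $d_n\le9(2ne+1)$, which is less than $n^2+2n$ for large $n$. Part 1 follows from Corollary 2.1.

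Direct computation gives

$$\mathcal B_{BCT}(t)=I+2\beta\begin{pmatrix}t^2&0&0\\t&0&0\\-1&0&0\end{pmatrix},\qquad\mathcal B_{BCD}(t)=I+\begin{pmatrix}0&-t&0\\0&0&t\\-2\beta&0&0\end{pmatrix}.$$

The first block has the eigenvalue $1$ with eigenvectors $(0,1,0)^T$ and $(0,0,1)^T$, and the eigenvalue $\lambda=1+2\beta t^2$ with eigenvector $(t^2,t,-1)^T$. The second has the eigenvalues $1+\mu$, where $\mu^3=2\beta t^2$, with eigenvectors $(t^2,-\mu t,-\mu^2)^T$. Both blocks are diagonalizable. Their eigenvalues take infinitely many values, so neither class has a nonzero annihilating polynomial.

For eigenpairs $(\lambda_1,y_1)$ and $(\lambda_2,y_2)$ of any matrix $B$, we have

$$\langle F[B]y_1,y_2\rangle=F(\lambda_1,\bar\lambda_2)\langle y_1,y_2\rangle.\tag{3.1}$$

For $P_{BCT}$ in the $W$-inner product, $F$ is therefore an identity if and only if it vanishes at $(\lambda,\lambda)$, $(\lambda,1)$, $(1,\lambda)$ and $(1,1)$ for all $\lambda>1$. The identities are thus the multiples of

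$$c_{BCT}=(z-w)(z-1)(w-1).$$

For $P_{BCD}$, the eigenvectors belonging to two cube roots $\mu_1,\mu_2$ have the inner product $t^4+t^2\mu_1\bar\mu_2+(\mu_1\bar\mu_2)^2$. This can vanish only if $|\mu_1\bar\mu_2|=t^2$, that is, if $t=2\beta$. The points $(1+\mu_1,1+\bar\mu_2)$ lie on the three lines $z-1=\omega(w-1)$, $\omega^3=1$, and include infinitely many points of each. By (3.1), the identities are the multiples of

$$c_{BCD}=(z-1)^3-(w-1)^3.$$

Suppose that the identities of a class are the multiples of a polynomial $c$ of degree exactly $D$ in each variable. For $n\ge D$, those of degree at most $n$ in each variable form a space of dimension $(n+1-D)^2$. Counting the ones without a constant term gives

$$d_n=\begin{cases}2D(n+1)-D^2-1,&c(0,0)=0,\\2D(n+1)-D^2,&c(0,0)\ne0.\end{cases}\tag{3.2}$$

Part 2 follows from (3.2), Theorem 2.1 and Lemma 2.4.

For part 3, take a nonsingular real $2\times2$ matrix $X=(\xi_1,\xi_2)$ with $\xi_1^T\xi_2\ne0$. For $t_1,t_2>0$, put

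$$M=(XX^T)^{-1},\qquad K=X^{-T}\operatorname{diag}(t_1,t_2)X^{-1}.$$

Then $T\xi_k=t_k\xi_k$. For either preconditioner, let $\eta_k$ be the eigenvector of $\mathcal B(t_k)$ given above for the real eigenvalue $\lambda_k>1$. Then $\eta_k\otimes\xi_k$ is an eigenvector of $B$. The vectors $\eta_1,\eta_2$ have the same sign pattern, so the Euclidean inner product $(\eta_1^T\eta_2)(\xi_1^T\xi_2)$ is nonzero. By (3.1), every identity vanishes on $(1,\infty)^2$ and hence is zero. Corollary 2.1 completes the proof. □

**Remark 3.1.** By equivalence of norms, the Euclidean residual of the $W$-optimal iterate exceeds that of the Euclidean iterate by a factor of at most $\sqrt{\kappa_2(M)}$. In the proof of part 3, $X$ can be fixed arbitrarily close to $I$. Part 3 therefore remains true for the additive subclass $\kappa^{-1}I\le M\le\kappa I$, for any $\kappa>1$. With five registers, accepting a factor $\kappa$ in the residual then lowers the worst-case number of products from quadratic to linear in $n$.

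**Remark 3.2.** The block vectors listed as eigenvectors of $P_{BCD}^{-1}A$ in [20, Theorem 1.1] are eigenvectors of $(P_{BCD}^{-1}A-I)^3$, but not of $P_{BCD}^{-1}A$ itself. For example, $(\xi,0,0)$ is mapped to $(\xi,0,-2\beta\xi)$. For this reason we computed the eigenvectors directly.

Table 3.1 compares these results with some classical classes. The first three rows follow from (3.1) and (3.2). The ellipse is fixed, is not a circle, and does not pass through the origin.

**Table 3.1:** Exact cost of $x_n$ for classes of nonsingular matrices, $n\ge3$.

| Class | Least number of readings | Registers sufficient for $3n$ products |
|---|---|---|
| Hermitian | $2n$ | $3$ |
| Unitary | $2n+1$ | $3$ |
| Normal, spectrum on an ellipse | $4n$ | $4$ |
| $P_{BCT}^{-1}A$, $W$-inner product | $4n-1$ | $4$ |
| $P_{BCD}^{-1}A$, $W$-inner product | $6n-4$ | $5$ |
| Either preconditioner, Euclidean | $n^2+2n$ | order $n$, also necessary |
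| All matrices | $n^2+2n$ | order $n$, also necessary |

The first row shows that the two real inner products per step of the conjugate residual method cannot be reduced. Standard GMRES forms $n(n+1)/2$ complex inner products and $n+1$ norms, that is, $(n+1)^2$ readings. By the last row, this is within one reading of the optimum.

## 4. Conclusion

We have studied the cost of a GMRES iterate for algorithms built from linear combinations, matrix-vector products and inner products in exact complex arithmetic. For additive classes without a low-degree annihilating polynomial, the dimension $d_n$ gives the exact number of readings and, up to absolute constants, the tradeoff between products and storage for transpose-free algorithms. Bounded storage with linear work is possible exactly when the class has a nonzero identity $\sum c_{ij}(B^\star)^iB^j=0$. The block preconditioners of Section 3 have such identities in the mass-weighted inner product, while the classes defined by Bai's two preconditioners have none in the Euclidean one. We have not addressed finite precision, nor the cost of nearly optimal iterates for matrices of bounded condition number.
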